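# Which Features Survive a Lagging Adversary? A Ladder Rule for Adversarial Contrastive Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial Contrastive Training (ACT) prevents collapse with a matrix adversary. Its mini-batch gradients are unbiased when the adversary is computed from past batches, but such an adversary lags behind the encoder. We determine what the lag costs, for the continuous-time dynamics of a $d$-dimensional encoder that is linear in whitened features. Let the features have alignment costs $0=\varepsilon_1\le\varepsilon_2\le\cdots$, and let the adversary average over a time $\tau$. Apart from ties, we prove that feature $k$ can be lost on an attracting set if and only if $\varepsilon_k$ is not among the $d$ smallest of the numbers $\varepsilon_i+j/\tau$, $j\ge0$. From a generic small encoder and a generic adversary, precisely those features are lost. Training converges to the optimum from almost every initialization when $\tau\varepsilon_d<1$, and this threshold is sharp. When $\tau\varepsilon_2>d-1$, training from an open set of initializations produces a rotating constant encoder, whose training objective is lower than that of the optimal encoder.

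## 1 Introduction

A self-supervised encoder should map two views of one sample to nearby points without mapping everything to one point. A common safeguard pushes the cross-correlation matrix $\Sigma(f)=\mathbb E[f(\boldsymbol x_1)f(\boldsymbol x_2)^\top]$ toward the identity. Here $\boldsymbol x_1,\boldsymbol x_2$ are independent augmentations of one random sample. The penalty $\|\Sigma(f)-I\|_F^2$ is nonlinear in an expectation, so its plug-in mini-batch estimate is biased.

Duan et al. (2024) address this by letting the encoder play against a matrix $G$, with objective

$$\mathcal L(f,G)=\mathbb E\|f(\boldsymbol x_1)-f(\boldsymbol x_2)\|^2+\lambda\langle\Sigma(f)-I,\,G\rangle_F. \tag{1}$$

The adversary responds with $G=\Sigma(f)-I$ and is held fixed while the encoder moves. For fixed $G$, the sample version of (1) is unbiased. To benefit from this, one estimates $G$ from earlier batches, and averaging over many of them reduces its variance. The adversary then sees a mixture of past encoders, which can look white even if every one of them is constant. We therefore ask: *which features does ACT keep when its adversary has memory $\tau$?*

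The answer is a counting rule. Without lag, a $d$-dimensional encoder keeps the $d$ features of smallest alignment cost $\varepsilon_i$. With lag, each feature supplies a ladder of costs

$$\varepsilon_i,\quad \varepsilon_i+1/\tau,\quad \varepsilon_i+2/\tau,\quad\dots,$$

and the $d$ lowest rungs are filled. Only the bottom rung of a ladder contributes a new function of the input. Feature $k$ is among those selected exactly when

$$\sum_{i<k}\big\lceil\tau(\varepsilon_k-\varepsilon_i)\big\rceil<d. \tag{2}$$

The regularization weight $\lambda$ does not appear in (2), so increasing it cannot restore a lost feature.

### 1.1 Related work

**Spectral theory and running statistics.** Contrastive objectives select leading eigenfunctions of the augmentation operator (HaoChen et al., 2021), and Simon et al. (2023) describe the order in which they are learned. Without lag, our dynamics reduce to a flow of Oja type, whose global behavior is classical (Yan et al., 1994). Dai et al. (2026) discuss the mini-batch bias. Pfau et al. (2019) and Ozsoy et al. (2022) use running covariance estimates, and the analysis of Pfau et al. places the average on the faster timescale. He et al. (2020) observed empirically that stale embeddings can harm training.

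**Comparison with existing descent–ascent results.** For related minimax networks, Pehlevan et al. (2018) find the timescale ratios at which the principal subspace is linearly stable. Lipshutz & Lipshutz (2026) prove almost global convergence of one such network at one ratio. Those vector fields differ from ours. The general energy argument of Seung (2019), applied to our flow on the region $G\succeq-I$, requires $\tau<1/\lambda$. We extend this to the optimal range $\tau<1/\varepsilon_d$ and determine which features are learned beyond it. We know of no earlier selection rule of this kind.

**Origins of the tools.** Our one-feature equation without forgetting is the anti-Hebbian model of Magnasco et al. (2009), with a symmetric connectivity matrix. They observed sustained oscillations in their model. We use the standard Riccati decoupling of an exponential dichotomy (Coppel, 1978), the relation between QR factorization and the Toda lattice (Moser, 1975; Symes, 1982), and Volterra's Lyapunov function as applied to food chains (Harrison, 1979).

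### 1.2 Contributions

- We prove that (2) is the exact criterion for a feature to be lost on no attracting set, and that two natural initialization schemes realize it. We also find the smallest long-run average of (1) along any solution (Theorem 4.1).
- We find the sharp memory threshold for global convergence, which linearization at the optimum does not detect. For distinct costs, almost every solution loses rank beyond a second explicit threshold (Theorem 4.2).
- We compute the completely collapsed limit by reducing it to a damped Toda lattice (Theorem 4.3).

### 1.3 Organization

Section 2 defines the dynamics and Section 3 gives two examples. Section 4 states the theorems and sketches their proofs, and Section 5 concludes. Appendix A explains where the ladder comes from. Appendix B contains the full proofs.

## 2 Adversarial contrastive training with memory

### 2.1 Preliminaries and notations

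We write $[n]=\{1,\dots,n\}$, $\sigma_k(A)$ for the $k$-th largest singular value of $A$, and $A_{[k]}$ for its first $k$ rows. For a flow, $\omega(\xi)$ is the set of limit points of the forward orbit of $\xi$. A nonempty compact invariant set is *attracting* if it contains $\omega(\xi)$ for every $\xi$ in some neighborhood of it.

Let $2\le d\le N$. Fix an $N$-dimensional space of bounded functions that contains the constants and on which the form $\mathbb E[g(\boldsymbol x_1)g(\boldsymbol x_2)]$ is positive definite. Simultaneous diagonalization gives a basis $\psi=(\psi_1,\dots,\psi_N)^\top$ with $\psi_1\equiv1$ and

$$\Sigma(\psi)=I_N,\qquad \mathbb E\big[(\psi(\boldsymbol x_1)-\psi(\boldsymbol x_2))(\psi(\boldsymbol x_1)-\psi(\boldsymbol x_2))^\top\big]=H=\operatorname{diag}(\varepsilon_1,\dots,\varepsilon_N),$$

where $0=\varepsilon_1\le\dots\le\varepsilon_N$. The encoder is $f_\Theta=\Theta^\top\psi=\sum_i\psi_i\theta_i$, where $\theta_i^\top$ is the $i$-th row of $\Theta\in\mathbb R^{N\times d}$. The adversary $G$ is a symmetric $d\times d$ matrix. Then

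$$\mathcal L(f_\Theta,G)=\operatorname{tr}(\Theta^\top H\Theta)+\lambda\langle\Theta^\top\Theta-I,G\rangle_F .$$

### 2.2 The training dynamics

Let $\widehat{\mathcal L}$ and $\widehat\Sigma$ denote mini-batch averages, with $\widehat\Sigma$ symmetrized.

---

**Algorithm 1** ACT with memory $\tau$

**Require:** initial $(\Theta,G)$, step size $h\le\tau$. Repeat:

1. Draw a fresh batch of augmented pairs, and compute $\nabla_\Theta\widehat{\mathcal L}(f_\Theta,G)$ and $\widehat\Sigma(f_\Theta)$.
2. Set $\Theta\leftarrow\Theta-\frac h2\nabla_\Theta\widehat{\mathcal L}$.
3. Set $G\leftarrow(1-\frac h\tau)G+\frac h\tau(\widehat\Sigma-I)$.

---

At every batch size, the expected increment is $h$ times the vector field of

$$\dot\Theta=-H\Theta-\lambda\Theta G,\qquad \tau\dot G=\Theta^\top\Theta-I-G. \tag{3}$$

All our results concern (3). It is descent–ascent on $\mathcal L-\frac\lambda2\|G\|_F^2$, whose maximum over $G$ is the population ACT loss with weight $\lambda/2$. The halving comes from detaching $G$. When $\varepsilon_d<\min\{\lambda,\varepsilon_{d+1}\}$, with $\varepsilon_{N+1}=\infty$, the Eckart–Young theorem shows that the optimal pairs form the set

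$$\mathcal M=\Big\{(\Theta,G):\ \Theta\Theta^\top=\operatorname{diag}\big(1-\tfrac{\varepsilon_1}\lambda,\dots,1-\tfrac{\varepsilon_d}\lambda,0,\dots,0\big),\ G=\Theta^\top\Theta-I\Big\}.$$

On $\mathcal M$ the objective (1) equals $\varepsilon_1+\dots+\varepsilon_d$.

*Remark 2.1.* The original ACT algorithm minimizes fully over the encoder between two updates of $G$. Its later version refreshes $G$ after every gradient step, which corresponds to $\tau\to0$. The flow (3) lets the relative speed of the two players take any value.

## 3 Worked examples

The following examples are consequences of the results in Section 4.

**Equally spaced costs.** Let $\varepsilon_i=(i-1)\varepsilon$, with $\tau\varepsilon$ irrational to exclude ties. The left side of (2) is $\tau\varepsilon k(k-1)/2+O(k)$. The number of surviving features is therefore asymptotic to $\sqrt{2d/(\tau\varepsilon)}$ as $d\to\infty$. Doubling the number of learned features takes four times the embedding dimension.

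*Table 1: Surviving features, including the constant one, for $d=64$.*

| $\tau\varepsilon/\sqrt2$ | 0.01 | 0.1 | 1 | 10 | 100 |
|---|---|---|---|---|---|
| Features satisfying (2) | 64 | 27 | 9 | 3 | 1 |

**Two dimensions.** Let $d=2$ and $0<\varepsilon_2<\min\{\lambda,\varepsilon_3\}$. For $\tau<1/\varepsilon_2$, almost every solution approaches $\mathcal M$. For $\tau>1/\varepsilon_2$, there is an attracting set on which, up to an orthogonal map,

$$f_t(\boldsymbol x)=\sqrt{2-\tfrac1{\lambda\tau}}\,(\cos\nu t,\ \sin\nu t),\qquad \nu^2=\frac{\lambda\tau-1}{2\tau^2}.$$

This encoder ignores its input. The set $\mathcal M$ also remains attracting until $\tau=(2\lambda-\varepsilon_2)/\varepsilon_2^2$. Beyond that value, almost every solution loses rank.

## 4 Theoretical analysis

### 4.1 Assumptions

**Assumption 4.1.** $\lambda>\varepsilon_d$.

Without this condition, even the optimal encoder has rank less than $d$.

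**Definition 4.1** (Rungs). Let $\rho_1\le\dots\le\rho_{Nd}$ be the numbers $\varepsilon_i+j/\tau$ with $i\in[N]$ and $0\le j<d$, listed with multiplicity. Let $r=\#\{k:\varepsilon_k\le\rho_d\}$.

Thus $k\le r$ exactly when fewer than $d$ rungs lie strictly below $\varepsilon_k$, which is condition (2).

**Assumption 4.2.** $\rho_d<\rho_{d+1}$.

When the costs are distinct, this excludes only finitely many values of $\tau$.

### 4.2 Main results

**Theorem 4.1** (Ladder rule). *Suppose Assumptions 4.1 and 4.2 hold.*

*(i) The flow (3) has an attracting set on which $\theta_k=0$ if and only if $k>r$.*

*(ii) Every solution satisfies*

$$\liminf_{t\to\infty}\frac1t\int_0^t\mathcal L(f_{\Theta(s)},G(s))\,ds\ \ge\ \rho_1+\dots+\rho_d .$$

*(iii) There is an open set $\mathcal U$ of initial conditions from which this average converges to $\rho_1+\dots+\rho_d$, and*

$$\liminf_{t\to\infty}\sigma_r(\Theta_{[r]}(t))>0,\qquad \limsup_{t\to\infty}\frac{\log\|\theta_k(t)\|}t\le\rho_d-\varepsilon_k<0\quad(k>r).$$

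*(iv) For Lebesgue-almost every $(\Theta_0,G_0)$, the set $\mathcal U$ contains $(\delta\Theta_0,G_0)$ for all small $\delta>0$. It also contains $(R\Theta_0,\ R^2\Theta_0^\top\Theta_0-I)$ for all large $R$.*

The second initialization in (iv) starts the adversary at its best response, as ACT does.

**Theorem 4.2** (Thresholds). *Suppose Assumption 4.1 holds and $\varepsilon_d<\varepsilon_{d+1}$.*

*(i) If $\tau\varepsilon_d<1$, every solution with $\det\Theta_{[d]}(0)\ne0$ approaches $\mathcal M$.*

*(ii) If $\tau\varepsilon_d>1$, then $\sigma_d(\Theta(t))\to0$ exponentially from a nonempty open set of initial conditions.*

*(iii) Suppose that $\tau(\varepsilon_j-\varepsilon_i)^2>2\lambda-\varepsilon_i-\varepsilon_j$ and $\tau(\varepsilon_j-\varepsilon_i)\notin[d-1]$ for all $i<j\le d$. Then $\sigma_d(\Theta(t))\to0$ exponentially from almost every initial condition.*

If $\varepsilon_1,\dots,\varepsilon_d$ are distinct, the hypothesis of (iii) holds for all large $\tau$.

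**Theorem 4.3** (Complete collapse). *Suppose Assumption 4.1 holds and $\tau\varepsilon_2>d-1$. Then Assumption 4.2 holds with $r=1$. Every solution starting in $\mathcal U$ has $\theta_k\to0$ for all $k\ge2$, and*

$$\|\theta_1\|^2\to d-\frac{d(d-1)}{2\lambda\tau},\qquad \|G\|_F^2\to\frac{d(d-1)}{2\lambda\tau},\qquad \mathcal L(f_\Theta,G)\to\frac{d(d-1)}{2\tau}.$$

*On each orbit in its limit set, $\theta_1(t)=e^{t\Omega}\theta_1(0)$ for a skew-symmetric $\Omega$ with $\Omega\theta_1(0)\ne0$.*

*Remark 4.4.* The quantities monitored during training can hide the loss of features. If $\tau\varepsilon_d>1$, then $\sum_{i\le d}\rho_i<\sum_{i\le d}\varepsilon_i$, so solutions in $\mathcal U$ report a better average objective than the optimum. In Theorem 4.3, the adversary's estimate $G$ of $\Sigma(f)-I$ is small when $\lambda\tau\gg d^2$, although $\Sigma(f)$ tends to rank one.

*Remark 4.5.* Appendix B.4 shows that $\mathcal M$ is attracting whenever $\tau\varepsilon_d^2<2\lambda-\varepsilon_d$. Linear stability thus overestimates the safe memory by the factor $2\lambda/\varepsilon_d-1$. In particular, $\mathcal U$ cannot have full measure in general.

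### 4.3 Proof sketch

**Step 1.** Applying powers of the adversary to the rows of $\Theta$ gives vectors that satisfy a triangular system. The rungs determine its diagonal (Appendix B.1).

**Step 2.** We correct the vectors belonging to low rungs so that they satisfy a closed linear equation. They form a matrix $F$ whose rank is conserved. An observability estimate shows that this rank cannot drop even in the limit (Appendix B.2).

**Step 3.** We take $\mathcal U=\{\det F\ne0\}$. If an attracting set missed a feature $k\le r$, a small perturbation would raise the rank of $F$, and the solution could never return (Appendix B.3).

**Step 4.** Explicit Lyapunov functions identify the limit sets of rank $d$ and of rank one (Appendices B.4 and B.5).

## 5 Conclusions

An adversary with memory $\tau$ changes which features ACT selects: the costs $\varepsilon_i$ are replaced by the ladders $\varepsilon_i+j/\tau$. Every one of the first $d$ features is safe when $\tau\varepsilon_d<1$, and rule (2) says which can be lost as $\tau$ grows.

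The results are for the mean dynamics, with gradients taken in a whitened basis and without the pointwise norm constraints of Duan et al. We do not treat sampling noise or trainable features. Within this model two questions remain open. One is whether the features $k\le r$ survive from almost every initial condition. The other is whether solutions in $\mathcal U$ approach rigid rotations when $1<r<d$.

## A Explanation of the ladder

By (3), a feature of cost $\varepsilon_i$ obeys $\dot\theta_i=-(\varepsilon_iI+\lambda G)\theta_i$. Differentiating $G\theta_i$ gives

$$\frac d{dt}(G\theta_i)=-\big((\varepsilon_i+1/\tau)I+\lambda G\big)G\theta_i+\frac1\tau\Big(\sum_k(\theta_k^\top\theta_i)\theta_k-\theta_i\Big).$$

The last term lies in the span of the existing rows. Modulo that span, $G\theta_i$ behaves like a feature of cost $\varepsilon_i+1/\tau$. It competes with genuine features for an embedding dimension, although it carries no new function of the input. Each further factor of $G$ adds another $1/\tau$.

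## B Deferred proofs

Put $\gamma=1/\tau$, $\beta_i=\lambda-\varepsilon_i$ and $B=\operatorname{diag}(\beta_i)$. In the variables $W=\sqrt{\lambda\gamma}\,\Theta$ and $Y=\lambda(G+I)$, the flow becomes

$$\dot W=BW-WY,\qquad \dot Y=W^\top W-\gamma Y. \tag{4}$$

We write $\xi=(W,Y)$, and $w_i^\top$ for the rows of $W$. A *test vector* is a solution of $\dot v=Y(t)v$. Every test vector satisfies

$$w_i(t)^\top v(t)=e^{\beta_it}\,w_i(0)^\top v(0). \tag{5}$$

### B.1 Boundedness and observability

Let $c=\lambda+\gamma$ and $E=\|W\|_F^2+\|Y-cI\|_F^2$. Since $B\preceq\lambda I$,

$$\dot E=2\operatorname{tr}\big(W^\top(B-cI)W\big)-2\gamma\langle Y-cI,Y\rangle_F\le-\gamma E+\gamma c^2d .$$

Hence solutions exist for all $t\ge0$, and every bounded set lies in a compact forward-invariant set $\mathcal K$. Every solution enters the particular such set $\mathcal K_0=\{E\le2c^2d\}$. In B.1 and B.2, constants $C$ are uniform over solutions in a given $\mathcal K$.

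For an index $a=(i,j)$ with $i\in[N]$ and $0\le j<d$, define its *degree* $|a|=j$ and its *level* $\ell_a=\beta_i-j\gamma$. The levels are the numbers $\lambda-\rho_k$. Let $\Lambda=\operatorname{diag}(\ell_a)$, and let $\mathcal O(\xi)$ be the $Nd\times d$ matrix whose row $(i,j)$ is $w_i^\top Y^j$. Call a matrix *lowering* if its $(a,b)$ entry vanishes unless $|a|>|b|$.

By (4),

$$\frac d{dt}(WY^j)=(B-j\gamma I)WY^j+\sum_{l<j}(WY^{j-1-l}W^\top)WY^l-WY^{j+1}.$$

In matrix form,

$$\dot{\mathcal O}=(\Lambda+T)\mathcal O-\mathcal OY, \tag{6}$$

where $T(\xi)$ is lowering and $T_{(i,j),(k,l)}=w_i^\top Y^{j-1-l}w_k$ for $l<j$.

**Lemma B.1.** *Every test vector satisfies*

$$\|v(t)\|^2\le C\|v(0)\|^2+C\int_0^t\|\mathcal O(\xi(s))v(s)\|^2\,ds .$$

*Proof.* Differentiate $v^\top e^{2\tau Y}v$. The term $2v^\top Ye^{2\tau Y}v$ coming from $\dot v$ cancels the term coming from $-\gamma Y$ in $\dot Y$. What remains is

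$$\frac d{dt}\,v^\top e^{2\tau Y}v=2\tau\int_0^1\big\langle We^{2\tau sY}v,\ We^{2\tau(1-s)Y}v\big\rangle\,ds .$$

By Cayley–Hamilton, $e^{2\tau sY}$ is a linear combination of $I,Y,\dots,Y^{d-1}$. The coefficients can be taken from the exponential of $2\tau s$ times the companion matrix of $Y$, so they are bounded on $\mathcal K$. The right side is therefore at most $C\|\mathcal Ov\|^2$. Finally, $v^\top e^{2\tau Y}v$ is comparable to $\|v\|^2$ on $\mathcal K$. ∎

### B.2 A conserved rank

A *cut* is a number $\mu>0$ that is not a level. Subscripts $+$ and $-$ denote the blocks of indices with $\ell_a>\mu$ and $\ell_a<\mu$. Empty blocks are allowed, and constants may depend on $\mu$.

**Lemma B.2.** *There is a continuous lowering matrix function $\Phi(\xi)$, vanishing when $W=0$, such that $F=\mathcal O_+-\Phi\mathcal O_-$ satisfies*

$$\dot F=(\Lambda_++A)F-FY,\qquad A=T_{++}-\Phi T_{-+}. \tag{7}$$

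*The matrix $A$ is lowering, and $\operatorname{rank}F$ is constant along solutions. If $\beta_i>\mu$, then row $(i,0)$ of $F$ is $w_i^\top$. The function $F$ depends on $\mu$ only through the splitting of the indices.*

*Proof.* Put $S=T_{+-}+T_{++}\Phi-\Phi T_{--}-\Phi T_{-+}\Phi$. For $\ell_a>\mu>\ell_b$, set $\Phi_{ab}=0$ if $|a|\le|b|$, and otherwise set

$$\Phi_{ab}(\xi)=-\int_0^\infty e^{-(\ell_a-\ell_b)s}\,S_{ab}(\xi(s))\,ds . \tag{8}$$

Every term of $S$ contains one lowering factor $T$. So $S_{ab}$ involves only entries of $\Phi$ whose degree difference is smaller than $|a|-|b|$, and (8) is a definition by induction on this difference. At each stage the integral converges uniformly on $\mathcal K$, which gives continuity. If $W=0$, then $T=0$ along the whole solution, and so $\Phi=0$.

Differentiating (8) along a solution gives $\dot\Phi=\Lambda_+\Phi-\Phi\Lambda_-+S$. Together with (6), this yields (7). By (7), $F(\xi(t))$ is $F(\xi(0))$ multiplied on both sides by invertible matrices, so the rank is constant. Rows of $\Phi$ of degree zero vanish, which identifies the rows $(i,0)$ of $F$. ∎

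In particular, continuity of $\Phi$ gives

$$\delta^{-1}F(\delta W,Y)\to\mathcal O_+(W,Y)\qquad(\delta\to0). \tag{9}$$

Fix $\eta>0$ such that $|\ell_a-\mu|\ge2\eta$ for all $a$.

**Lemma B.3.** *Let $v$ be a test vector and $p=Fv$. For $0\le s\le t$,*

$$\|p(s)\|\le Ce^{-(\mu+\eta)(t-s)}\|p(t)\|,\qquad \|v(t)\|\le C\|p(t)\|+Ce^{\mu t}\|v(0)\|. \tag{10}$$

*If $p(0)=0$, then $\|v(t)\|\le Ce^{\mu t}\|v(0)\|$.*

*Proof.* Let $q=\mathcal O_-v$, so that $\mathcal O_+v=p+\Phi q$. By (6) and (7),

$$\dot p=(\Lambda_++A)p,\qquad \dot q=(\Lambda_-+T_{--}+T_{-+}\Phi)q+T_{-+}p .$$

Conjugation by $\operatorname{diag}(\kappa^{|a|})$ fixes $\Lambda_\pm$. For small $\kappa>0$, it makes the lowering matrices $A$ and $T_{--}+T_{-+}\Phi$ have norm at most $\eta$ throughout $\mathcal K$. Grönwall's inequality now gives the first bound in (10), and also

$$\|q(t)\|\le Ce^{\mu t}\|v(0)\|+C\int_0^te^{\mu(t-s)}\|p(s)\|\,ds\le Ce^{\mu t}\|v(0)\|+C\|p(t)\| .$$

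The same bound holds for $\|\mathcal Ov\|$ at time $t$. Insert it in Lemma B.1. Since $\mu>0$ and $\int_0^t\|p(s)\|^2ds\le C\|p(t)\|^2$, we obtain the second bound in (10). If $p(0)=0$, then $p\equiv0$. ∎

**Corollary B.4.** *Fix a cut $\mu$ and an initial condition $\xi$.*

*(a) If $\operatorname{rank}F(\xi)=m\ge1$, then $\sigma_m(F)\ge c_0$ on $\omega(\xi)$, where $c_0>0$ does not depend on $\xi$.*

*(b) If $\operatorname{rank}F(\xi)=d$, then $\|w_i(t)\|=O(e^{(\beta_i-\mu)t})$ for every $i$.*

*(c) Suppose some $v_0$ has $F(\xi)v_0\ne0$ but $w_i(0)^\top v_0=0$ whenever $\beta_i>\mu$. Then $\sigma_d(W(t))=O(e^{-\eta t})$.*

*Proof.* (a) Moving forward along the solution, we may assume $\xi\in\mathcal K_0$. Consider test vectors with $v(0)\perp\ker F(\xi)$. They satisfy $\|p(0)\|\ge\sigma_m(F(\xi))\|v(0)\|$. By the first bound in (10), for large $t$ all of them satisfy $e^{\mu t}\|v(0)\|\le\|p(t)\|$. The second bound then gives $\|v(t)\|\le2C\|F(\xi(t))v(t)\|$ on an $m$-dimensional subspace. Take $c_0=1/(2C)$ and use continuity of $F$.

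(b) Since $F$ is bounded along the solution, the first bound in (10) gives $\|v(t)\|\ge c'e^{\mu t}\|v(0)\|$ for all test vectors, with $c'>0$. The map $v(0)\mapsto v(t)$ is onto, so (5) gives the claim.

(c) The test vector starting at $v_0$ satisfies $\|v(t)\|\ge c'e^{(\mu+\eta)t}$ by (10), and $\|W(t)v(t)\|=O(e^{\mu t})$ by (5). ∎

### B.3 Proof of Theorem 4.1

Choose $\mu$ with $\max\{0,\lambda-\rho_{d+1}\}<\mu<\lambda-\rho_d$. This is possible because $\rho_d\le\varepsilon_d<\lambda$. Then $F$ is a $d\times d$ matrix. Its rows are indexed by $(i,j)$ with $i\le r$ and $0\le j<m_i$, for positive integers $m_i$ summing to $d$. Define the open set

$$\mathcal U=\{\xi:\det F(\xi)\ne0\}.$$

**Part (iii).** The matrix $W_{[r]}$ consists of rows of $F$, so $\sigma_r(W_{[r]})\ge\sigma_d(F)$. Corollary B.4(a) gives the lower bound. Corollary B.4(b), with $\mu\uparrow\lambda-\rho_d$, gives the decay rates.

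Along any solution of (3),

$$\mathcal L(f_\Theta,G)=\lambda d-\operatorname{tr}Y-\frac12\frac d{dt}\|\Theta\|_F^2 . \tag{11}$$

On $\mathcal U$, equation (7) and $\operatorname{tr}A=0$ give

$$\frac d{dt}\log|\det F|=\lambda d-\sum_{k\le d}\rho_k-\operatorname{tr}Y .$$

Both $\|\Theta\|_F$ and $\log|\det F|$ are bounded along the solution. Averaging in time gives the stated limit.

**Part (ii).** Let $\Psi(t)$ be the map $v(0)\mapsto v(t)$, and let $k\le d$. For any cut $\mu'>\lambda-\rho_k$, the corresponding matrix $F$ has at most $k-1$ rows. Its kernel has dimension at least $d-k+1$, so Lemma B.3 gives $\sigma_k(\Psi(t))=O(e^{\mu't})$. By Liouville's formula,

$$\limsup_{t\to\infty}\frac1t\int_0^t\operatorname{tr}Y\,ds=\limsup_{t\to\infty}\frac1t\log\det\Psi(t)\le\sum_{k\le d}(\lambda-\rho_k).$$

Now apply (11).

**Part (iv).** We first show that the polynomial $\det\mathcal O_+(W,\tau W^\top W)$ is not identically zero. Partition $[d]$ into $r$ paths, the $i$-th starting at vertex $i$ and having $m_i$ vertices. Choose $\Gamma\succ0$ whose nonzero off-diagonal entries are exactly the edges of these paths. Take $W_{[d]}=\Gamma^{1/2}$, with all other rows zero. Row $(i,j)$ of $\mathcal O_+$ is then $\tau^je_i^\top\Gamma^j\Gamma^{1/2}$. The vector $\Gamma^je_i$ is supported on the first $j+1$ vertices of path $i$ and is nonzero at the last of them. So the rows are independent.

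Consequently, for almost every $(W_0,Y_0)$, both $\mathcal O_+(W_0,Y_0)$ and $\mathcal O_+(W_0,\tau W_0^\top W_0)$ are invertible and $W_0$ has rank $d$. The claim for small $\delta$ follows from (9).

For large $R$, start from $\xi_R=(RW_0,\tau R^2W_0^\top W_0)$. All bounds below are uniform in $R$. We have

$$Y(t)=e^{-\gamma t}Y(0)+\int_0^te^{-\gamma(t-s)}W^\top W\,ds\succeq g(t)I,\qquad g(t)=\tau R^2\sigma_d(W_0)^2e^{-\gamma t}. \tag{12}$$

Let $t_R$ be the time at which $g=2\lambda+\gamma$. For $t\le t_R$,

$$\frac d{dt}\frac{\|W\|_F^2}{g}\le\frac{2\lambda+\gamma-2g}{g}\,\|W\|_F^2\le-\|W\|_F^2 .$$

The initial value of $\|W\|_F^2/g$ does not depend on $R$. So $\int_0^{t_R}\|W\|_F^2\,dt$ and $W(t_R)$ are $O(1)$, and by (12) so is $Y(t_R)$. After time $t_R$ the solution therefore stays in a fixed compact set. Hence

$$\sup_t\|Y(t)\|=O(R^2),\qquad \sup_t\int_t^{t+1}\|W\|_F^2\,ds=O(1).$$

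It follows that $\sup_t\int_t^{t+1}|T_{ab}|\,ds=O(R^{2(|a|-|b|)-2})$. Induction in (8) gives the same bound for $\sup_t|\Phi_{ab}(\xi_R(t))|$. Row $a$ of $\mathcal O(\xi_R)$ is $R^{2|a|+1}$ times row $a$ of $\mathcal O(\xi_1)$. Therefore

$$\operatorname{diag}(R^{-2|a|-1})\,F(\xi_R)=\mathcal O_+(\xi_1)+O(R^{-2}),$$

which is invertible for large $R$.

**Part (i).** By (iv), $\mathcal U$ is nonempty. The closure of $\bigcup_{\xi\in\mathcal U}\omega(\xi)$ is a compact invariant subset of $\mathcal K_0$. By Corollary B.4(a) it lies in $\mathcal U$, so it is attracting. By (iii), $w_k=0$ on it for every $k>r$.

Conversely, suppose $w_k=0$ on an attracting set $\mathcal C$, with $k\le r$. Choose $\xi\in\mathcal C$ at which $m=\operatorname{rank}F(\xi)$ is maximal over $\mathcal C$. Row $(k,0)$ of the square matrix $F(\xi)$ is zero, so its kernel contains a unit vector $u$. Let $\xi_\delta$ be obtained from $\xi$ by setting $w_k=\delta u$.

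Divide row $(k,0)$ of $F(\xi_\delta)$ by $\delta$. As $\delta\to0$, the resulting matrix converges to $F(\xi)$ with that zero row replaced by $u^\top$. This limit has rank $m+1$, so $\operatorname{rank}F(\xi_\delta)\ge m+1$ for small $\delta$. By Corollary B.4(a), $F$ has rank at least $m+1$ on $\omega(\xi_\delta)$. But $\omega(\xi_\delta)\subset\mathcal C$ for small $\delta$, which contradicts maximality. ∎

### B.4 Proof of Theorem 4.2

We use the following form of LaSalle's principle.

**Lemma B.5.** *Let $V$ be continuous and nonincreasing along orbits on a compact invariant set $\mathcal C$. Suppose that all complete orbits in $\mathcal C$ with constant $V$ lie in a set $\mathcal E$ on which $V$ takes a single value. Then $\mathcal C\subset\mathcal E$.*

*Proof.* For any orbit in $\mathcal C$, the function $V$ is constant on its forward limit set and on its backward limit set. Both sets lie in $\mathcal E$, so the two constants agree. Hence $V$ is constant on the orbit. ∎

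Let $\mathcal Z=\{\det W_{[d]}\ne0,\ w_i=0\text{ for }i>d\}$. On this invariant set, regard $W$ and $B\succ0$ as $d\times d$ matrices, and put

$$\Gamma=WW^\top,\qquad D=WYW^{-1}-B .$$

Then $\dot W=-DW$, and (4) gives

$$\dot\Gamma=-D\Gamma-\Gamma D^\top,\qquad \dot D=BD-DB-\gamma D+\Gamma-\gamma B. \tag{13}$$

Define

$$V=\operatorname{tr}(B^{-1}\Gamma)-\gamma\log\det\Gamma+\operatorname{tr}(D^\top B^{-1}D).$$

The first two terms have derivatives $-2\operatorname{tr}(B^{-1}D\Gamma)$ and $2\gamma\operatorname{tr}D$. These cancel the contribution of $\Gamma-\gamma B$ to the derivative of the third term. Thus

$$\dot V=-2\sum_{i,j\le d}\frac{\gamma-\beta_i+\beta_j}{\beta_i}\,D_{ij}^2 . \tag{14}$$

If $D\equiv0$ on an orbit, then (13) gives $\Gamma=\gamma B$, and so $Y=W^{-1}BW=\tau W^\top W$. Such an orbit lies in $\mathcal M$. On $\mathcal M$ we have $D=0$ and $\Gamma=\gamma B$, so $V$ takes a single value there.

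**Part (i).** Since $\gamma>\varepsilon_d$, a cut just below $\beta_d$ has $F=W_{[d]}$. Corollary B.4(a) and (b) give $\omega(\xi)\subset\mathcal Z$. All the numbers $\gamma-\beta_i+\beta_j$ in (14) are positive, so Lemma B.5 gives $\omega(\xi)\subset\mathcal M$.

**Part (ii).** Take a cut $\mu\in(\beta_d,\beta_1-\gamma)$, and let $m=\#\{i:\beta_i>\mu\}\le d-1$. Choose $(W,Y)$ such that $w_1,\dots,w_m,Yw_1$ are independent. By (9), rows $(1,0),\dots,(m,0),(1,1)$ of $F$ are independent at $(\delta W,Y)$ for small $\delta$, and hence on an open set. Corollary B.4(c) applies at every point of that set.

**Part (iii).** Suppose that $W_{[d]}(0)$ is invertible and that $\sigma_d(W)$ does not decay exponentially. We show that the solution approaches $\mathcal M$, and then that only a null set of solutions does so.

*The limit set lies in $\mathcal Z$.* For $k\le d$, let $v_k$ be the test vector with $W_{[d]}(0)v_k(0)=e_k$. For every cut $\mu>\beta_k$, Corollary B.4(c) forces $F(\xi)v_k(0)=0$. Hence $\|v_k(t)\|=O(e^{\mu t})$ for all such cuts.

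We claim that each entry $o_a$ of $\mathcal Ov_k$ is $O(e^{\beta_kt})$. In degree zero this follows from (5). In positive degree, (6) and induction give $\dot o_a=\ell_ao_a+O(e^{\beta_kt})$. The hypothesis ensures $\ell_a\ne\beta_k$, so $o_a=c_ae^{\ell_at}+O(e^{\beta_kt})$ for a constant $c_a$. If $\ell_a>\beta_k$, the growth bound on $v_k$ forces $c_a=0$. This proves the claim.

Lemma B.1 now gives $\|v_k\|=O(e^{\beta_kt})$. Since $W_{[d]}^{-1}e_k=e^{-\beta_kt}v_k$, the matrix $W_{[d]}^{-1}$ is bounded. For $i>d$, equation (5) gives $w_i^\top W_{[d]}^{-1}\to0$, and so $w_i\to0$. Thus $\omega(\xi)\subset\mathcal Z$.

*The limit set lies in $\mathcal M$.* On $\mathcal Z$ define

$$\widetilde V=V-\sum_{i<j}\frac{2(D_{ij}-D_{ji})^2}{\beta_i+\beta_j}.$$

Fix $i<j$, and write $\Delta=\beta_i-\beta_j$, $x=D_{ij}$ and $y=D_{ji}$. Since $\Gamma$ is symmetric, (13) gives $\frac d{dt}(x-y)=(\Delta-\gamma)x+(\Delta+\gamma)y$. With (14), the contribution of this pair to $\frac d{dt}\widetilde V$ is

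$$-\frac2{\beta_i+\beta_j}\Big[\frac{\Delta(\Delta-\gamma)}{\beta_i}x^2+4\gamma xy+\frac{\Delta(\Delta+\gamma)}{\beta_j}y^2\Big].$$

The hypothesis reads $\Delta^2>\gamma(\beta_i+\beta_j)$. Squaring it gives $\Delta^2(\Delta^2-\gamma^2)>4\gamma^2\beta_i\beta_j$, so the bracket is positive definite. Each diagonal entry contributes $-2\gamma D_{ii}^2/\beta_i$. Lemma B.5, applied to $\widetilde V$, gives $\omega(\xi)\subset\mathcal M$.

*The basin of $\mathcal M$ is null.* Linearize (4) at the point of $\mathcal M$ with $W_{[d]}=(\gamma B)^{1/2}$ and $Y=B$. For $i<j\le d$, the perturbations of the entries satisfy

$$\dot W_{ij}=\Delta W_{ij}-\sqrt{\gamma\beta_i}\,Y_{ij},\qquad \dot W_{ji}=-\Delta W_{ji}-\sqrt{\gamma\beta_j}\,Y_{ij},$$

$$\dot Y_{ij}=\sqrt{\gamma\beta_i}\,W_{ij}+\sqrt{\gamma\beta_j}\,W_{ji}-\gamma Y_{ij}.$$

The characteristic polynomial of this block is

$$z\big(z^2+\gamma z+\gamma(\beta_i+\beta_j)-\Delta^2\big), \tag{15}$$

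which has a positive root.

The orthogonal group acts by $(W,Y)\mapsto(WQ,Q^\top YQ)$. The action commutes with the flow and is free on the invariant open set $\{\operatorname{rank}W=d\}$. In the quotient manifold, $\mathcal M$ is a single equilibrium. Its linearization keeps the positive eigenvalue, because the directions tangent to $\mathcal M$ have eigenvalue zero.

By the center-stable manifold theorem (Shub, 1987, Theorem III.7), the points converging to an equilibrium that has an eigenvalue of positive real part lie in a countable union of submanifolds of positive codimension. They form a null set, and so does their preimage under the quotient map. ∎

To justify Remark 4.5, note that the remaining blocks of the linearization are stable. The block $(W_{ii},Y_{ii})$ has polynomial $z^2+\gamma z+2\gamma\beta_i$, and $W_{kj}$ with $k>d$ has eigenvalue $\beta_k-\beta_j<0$. The zero roots of (15) account for the $d(d-1)/2$ directions tangent to $\mathcal M$. The ratio $\Delta^2/(\beta_i+\beta_j)$ is largest at $(i,j)=(1,d)$. So the equilibrium in the quotient is asymptotically stable when $\tau\varepsilon_d^2<2\lambda-\varepsilon_d$.

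### B.5 Proof of Theorem 4.3

The $d$ lowest rungs are $0,\gamma,\dots,(d-1)\gamma$, and the next is $\varepsilon_2>(d-1)\gamma$. So Assumption 4.2 holds and $r=1$. Write $\ell_k=\lambda-(k-1)\gamma>0$ for $k\in[d]$.

Let $\xi\in\mathcal U$. By Theorem 4.1(iii), all rows of $W$ except $w=w_1$ vanish on $\omega(\xi)$, so $\mathcal O_-=0$ there. By Corollary B.4(a), the matrix $F^\top=(w,Yw,\dots,Y^{d-1}w)$ is invertible on $\omega(\xi)$. Factor it as $QU$, with $Q$ orthogonal and $U$ upper triangular with positive diagonal. Then $J=Q^\top YQ$ is tridiagonal, with off-diagonal entries $\alpha_k=U_{k+1,k+1}/U_{kk}>0$. Also $w=U_{11}Qe_1$.

Let $\Omega_0=Q^\top\dot Q$, which is skew-symmetric. Transposing (7) gives

$$\Omega_0+\dot UU^{-1}=U(\Lambda_++A^\top)U^{-1}-J .$$

Here $A^\top$ is strictly upper triangular. The diagonal of this identity gives $\dot U_{kk}/U_{kk}=\ell_k-J_{kk}$. Its strictly lower part shows that $\Omega_0$ is tridiagonal with $(\Omega_0)_{k+1,k}=-\alpha_k$. Moreover, (4) gives

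$$\dot J=J\Omega_0-\Omega_0J+\|w\|^2e_1e_1^\top-\gamma J .$$

Set $u_0=\|w\|^2$, $u_k=2\alpha_k^2$ for $0<k<d$, and $u_d=0$. Set $y_0=0$ and $y_k=J_{kk}-\ell_k$ for $k\in[d]$. With $u_k^*=\gamma\sum_{j=k+1}^d\ell_j$, the preceding identities become the damped Toda lattice

$$\dot u_k=2u_k(y_k-y_{k+1})\quad(0\le k<d),$$

$$\dot y_k=(u_{k-1}-u_{k-1}^*)-(u_k-u_k^*)-\gamma y_k\quad(1\le k\le d).$$

Consider $V_1=\sum_{k=0}^{d-1}(u_k-u_k^*\log u_k)+\sum_{k=1}^dy_k^2$. Summation by parts gives

$$\dot V_1=-2\gamma\sum_{k=1}^dy_k^2 .$$

If $y\equiv0$ on an orbit, then $u_k-u_k^*$ does not depend on $k$. It vanishes at $k=d$, so $u=u^*$. By Lemma B.5, $y=0$ and $u=u^*$ throughout $\omega(\xi)$.

On $\omega(\xi)$ we therefore have

$$\|w\|^2=\gamma\Big(\lambda d-\gamma\frac{d(d-1)}2\Big),$$

$$\|Y-\lambda I\|_F^2=\gamma^2\sum_{j=0}^{d-1}j^2+\gamma\sum_{j=0}^{d-1}j(\lambda-j\gamma)=\lambda\gamma\,\frac{d(d-1)}2 .$$

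Dividing by $\lambda\gamma$ and $\lambda^2$ respectively gives the first two limits, and (11) gives the third. Finally, $\Omega_0$ is constant, so $w(t)=e^{t\Omega}w(0)$ with $\Omega=Q(0)\Omega_0Q(0)^\top$. The angular speed is $\|\Omega w\|/\|w\|=\alpha_1=\sqrt{u_1^*/2}>0$. ∎
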